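# Ties in node and layer eigenvector centralities at rational exponents

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $f$-eigenvector centrality of Tudisco, Arrigo and Gautier scores the nodes and layers of a multiplex network by solving a nonlinear system with two exponents $\alpha,\beta$. We ask which scores coincide at a given rational choice of exponents, for undirected networks with integer weights and no isolated nodes or empty layers.

For one layer with degrees at most $\Delta\ge2$, and every rational $\alpha\ge 1+12\Delta\ln\Delta\ln(4\Delta)$, two nodes tie exactly when colour refinement does not separate them, however large the network. A similar result holds for multiplexes whose layers have different total weights. For an arbitrary multiplex we give explicit exponents, with polynomially many digits and close to any prescribed admissible rational pair, at which the only ties are those that hold for all exponents. Rationality cannot be dropped from the first result: on complete binary trees, further ties occur at a dense set of real exponents.

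## 1. Introduction

A centrality measure is meant to put the nodes of a network in order, and it fails to do so whenever two nodes receive the same score. Some ties are unavoidable. If a score is built by repeatedly summing over neighbours, it cannot separate two nodes that are equivalent under *colour refinement*, the procedure that sorts nodes by degree, then by the degrees of their neighbours, and so on. Linear measures can do worse. The Bonacich and Katz indices tie some nodes that colour refinement separates, and no choice of the Katz parameter helps.

Tudisco, Arrigo and Gautier [15] introduced a nonlinear eigenvector centrality for the nodes and layers of a multiplex. Its exponents $\alpha$ and $\beta$ are there to make the solution unique. We ask what they do to ties: *for a given choice of exponents, which nodes and layers receive the same score?*

Call a tie *permanent* if it holds for all admissible exponents, and *accidental* otherwise. The scores are analytic in the exponents, so accidental ties occur on a null set. This says nothing about any particular exponent, and the exponents used in computations are rational. Our contribution is to exclude accidental ties at explicit rational exponents, for networks with integer weights.

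- **Large exponents** (Theorem 4.4). For one layer, the ties are exactly the colour refinement classes at every rational $\alpha$ above a threshold of order $\Delta\ln^2\Delta$, where $\Delta$ bounds the degrees. The number of nodes plays no role. The same conclusion holds in an explicit range of rational $(\alpha,\beta)$ for multiplexes whose layers have different total weights.
- **Exponents with large denominators** (Theorem 4.6). For every multiplex, a rational pair $(\alpha,\beta)$ with an accidental tie must satisfy a polynomial equation with explicitly bounded degree and coefficients. For instance, an explicit change of the values $(2.1,2)$ used in [15], involving polynomially many decimal places, leaves only permanent ties.
- **Necessity of the hypotheses** (Section 5). No rational $\alpha$ works for all graphs. For graphs of maximum degree three, every rational $\alpha\ge100$ works, while a dense set of irrational $\alpha\ge100$ does not.

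The last statement shows that the first is an arithmetic fact, which estimates on real numbers alone cannot give. Our proofs use the Galois conjugates of the scores.

Section 2 fixes the notation and Section 3 discusses earlier work. Section 4 contains the two main theorems, Section 5 constructs accidental ties, and Section 6 lists what remains open.

## 2. Background

We write $|a|$ for the Euclidean norm and $|a|_1$ for the $1$-norm. Logarithms and exponentials of vectors are taken entrywise, and $\zeta^a=\prod_s\zeta_s^{a_s}$.

### Multiplex networks and the $f$-eigenvector centrality

A multiplex with $n\ge2$ nodes and $L$ layers is given by a tensor with entries $\mathcal A_{ij\ell}=\mathcal A_{ji\ell}\ge0$. **Throughout, the entries are integers, no node is isolated and no layer is empty.** Rational weights reduce to this case by a common rescaling. Isolated nodes and empty layers have score zero and can be deleted.

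The *degree* of a node and the *volume* of a layer are
$$d_i=\sum_{j,\ell}\mathcal A_{ij\ell},\qquad m_\ell=\sum_{i,j}\mathcal A_{ij\ell}.$$
We fix integers $\Delta,M\ge2$ with $d_i\le\Delta$ and $m_\ell\le M$ for all $i,\ell$. The *aggregate graph* has adjacency matrix with entries $\sum_\ell\mathcal A_{ij\ell}$.

The admissible exponents form the connected open set
$$\Omega=\{(\alpha,\beta):\ \alpha>1,\ \beta(\alpha-1)>2\}.$$
For $(\alpha,\beta)\in\Omega$, consider the system
$$x_i^\alpha=\sum_{j,\ell}\mathcal A_{ij\ell}\,x_jt_\ell,\qquad t_\ell^\beta=\sum_{i,j}\mathcal A_{ij\ell}\,x_ix_j. \tag{2.1}$$
This is the model of [15] with both eigenvalues scaled to one. It has a unique positive solution (Lemma 4.1). By the uniqueness theorem of [15], the node and layer centralities are $C_f=x/|x|_1$ and $L_f=t/|t|_1$. A *tie* is therefore an equality $x_i=x_{i'}$ or $t_\ell=t_\kappa$ between distinct nodes or layers.

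Put $N=n+L$ and $z=(x,t)$, and let $\Phi(z)$ be the vector of right-hand sides in (2.1). With $u=\ln z$, $\Psi(v)=\ln\Phi(e^v)$ and $E=\operatorname{diag}(\alpha I_n,\beta I_L)$, the system becomes
$$Eu=\Psi(u). \tag{2.2}$$

If there is one layer, with adjacency matrix $A$, then $C_f$ does not depend on $\beta$ and is proportional to the positive solution of
$$x_i^\alpha=\sum_jA_{ij}x_j. \tag{2.3}$$
We call (2.3) the *mono-layer system*. It has the form (2.2) with $N=n$, $z=x$, $\Phi(x)=Ax$ and $E=\alpha I$, and every $\alpha>1$ is admissible.

### Colour refinement

For sets of nodes $I,J$ and a set of layers $Q$, let
$$d_i(J,Q)=\sum_{j\in J,\,\ell\in Q}\mathcal A_{ij\ell},\qquad m_\ell(I,J)=\sum_{i\in I,\,j\in J}\mathcal A_{ij\ell}.$$
A partition of the nodes and a partition of the layers form an *equitable pair* if, for all classes $I,J,Q$, the number $d_i(J,Q)$ depends only on the class of $i$ and $m_\ell(I,J)$ depends only on the class of $\ell$.

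Colour refinement starts from the trivial partitions and splits classes according to these numbers until nothing changes. By induction, every equitable pair refines every stage, so the outcome is the coarsest equitable pair. Nodes or layers in the same final class are called *equivalent*. For $L=1$ this is the usual one-dimensional Weisfeiler–Leman equivalence.

Equivalent layers have equal volumes. Some results assume the converse:

> **(V)** Any two layers of equal volume are equivalent.

This holds if $L=1$, and more generally if the volumes are pairwise different.

### Heights

Let $h$ be the absolute logarithmic Weil height. For nonzero algebraic numbers, $h(gg')\le h(g)+h(g')$ and $h(g^m)=|m|\,h(g)$. If $g$ is a nonzero algebraic integer whose conjugates have modulus at most $e^\eta$, then $h(g)\le\eta$. We use one deep result.

**Theorem 2.1** (Amoroso and Viada [3, Corollary 1.6]). *If $g_1,\dots,g_r$ are multiplicatively independent elements of a number field of degree $D$, then*
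$$h(g_1)\cdots h(g_r)\ge D^{-1}\big(1050\,r^5\ln(3D)\big)^{-r^2(r+1)^2}.$$

## 3. Related works

### Ties in matrix-based indices

The discriminating power of centrality measures was studied by Rombach and Porter [13] and by Estrada [11]. Boldi, Lonati, Santini and Vigna [6] explain the ties that equitable structure forces on PageRank.

The closest result in spirit concerns subgraph centrality. Kloster, Král' and Sullivan [12] found parameter values at which it has unexpected ties. Ballini and Deniskin [4] then proved, using the Lindemann–Weierstrass theorem, that at nonzero algebraic parameters tied nodes are cospectral. Transcendence is not available in our setting, because the scores at rational exponents are algebraic.

### Message passing and generic powers

Amir et al. [1] and Bravo, Kozachinskiy and Rojas [9] show that scalar message-passing networks with non-polynomial analytic activations simulate colour refinement for generic parameters. We use their observation that a sum determines its multiset of terms when the possible terms satisfy no integer relation. In [9] independence is arranged one round at a time, outside a countable set of parameters. A fixed point has no first round, and a countable exceptional set could contain every rational number.

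Bays, Kirby and Wilkie [5] prove a Schanuel property for exponentially transcendental powers, which covers all but countably many real exponents and no rational one. The rank inequality in Step 3 of the proof of Theorem 4.6 is a counterpart of a linear dimension inequality in their proof.

### Small points

The congruence in Lemma 4.3 goes back to Dobrowolski [10], and was applied to points of small height on subvarieties of tori by Bombieri and Zannier [8]. We combine it with the positivity of the scores to obtain a nearly linear bound.

Steps 1 and 2 in the proof of Theorem 4.6 compare a degree bound with a bound for a product of heights. This strategy is due to Bombieri, Masser and Zannier [7]. The height bound is that of Amoroso and David [2], in the explicit form of Theorem 2.1.

We know of no earlier description of the ties of (2.1) or (2.3) at explicit exponents.

## 4. Main results

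### 4.1. The scores as algebraic integers

Set
$$\xi=\frac{\beta\ln\Delta+\ln M}{\beta(\alpha-1)-2},\qquad \tau=\frac{\ln M+2\xi}{\beta}.$$
For the mono-layer system, set $\xi=\ln\Delta/(\alpha-1)$ and $\tau=0$. The next two lemmas apply to both systems. The first is a variant of the contraction argument of [15].

**Lemma 4.1.** *For admissible exponents, (2.2) has a unique real solution $u$. It is analytic in the exponents, and $E-\Psi'(u)$ is invertible. Moreover,*
$$0\le\ln x_i\le\xi,\qquad 0\le\ln t_\ell\le\tau,$$
*and equivalent nodes or layers are tied.*

*Proof.* The matrix $\Psi'$ is non-negative. A node row has sum $1$ over the node columns and sum $1$ over the layer columns. A layer row has sums $2$ and $0$. Choose $c$ with $2/\beta<c<\alpha-1$, and use the maximum norm in which layer coordinates are divided by $c$. Then $E^{-1}\Psi'$ has norm at most
$$\max\{(1+c)/\alpha,\ 2/(c\beta)\}<1.$$
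The Banach and implicit function theorems give existence, uniqueness, invertibility and analyticity.

Iterate $E^{-1}\Psi$ from $0$. Since $d_i,m_\ell\ge1$, all iterates are non-negative. They are also constant on the classes of any equitable pair. Both properties pass to the limit $u$.

Finally, $X=\max_i\ln x_i$ and $T=\max_\ell\ln t_\ell$ satisfy
$$\alpha X\le\ln\Delta+X+T,\qquad \beta T\le\ln M+2X, \tag{4.1}$$
so $X\le\xi$ and $T\le\tau$. For (2.3), omit the layer coordinates. ∎

**Lemma 4.2.** *If the exponents are admissible and rational, the entries of $z$ are algebraic integers. All conjugates of $x_i$ have modulus at most $e^\xi$, and all conjugates of $t_\ell$ have modulus at most $e^\tau$.*

*Proof.* Let $q$ be a common denominator of the exponents. Then $z$ solves the integer polynomial system
$$Z_s^{\,qE_{ss}}=\Phi_s(Z)^q,\qquad s=1,\dots,N. \tag{4.2}$$
Up to invertible diagonal factors, its Jacobian at $z$ is $E-\Psi'(u)$. Hence $z$ is an isolated complex solution, and so it is algebraic.

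Let $\|\cdot\|$ be an absolute value on $\mathbb Q(z)$. By (4.2), $\|z_s\|^{E_{ss}}=\|\Phi_s(z)\|$. Put $X=\max_i\ln\|x_i\|$ and $T=\max_\ell\ln\|t_\ell\|$. If $\|\cdot\|$ comes from a complex embedding, the triangle inequality gives (4.1), which bounds the conjugates. If $\|\cdot\|$ is non-archimedean, (4.1) holds with $\Delta$ and $M$ replaced by $1$. Then $X,T\le0$, which proves integrality. ∎

### 4.2. Large exponents

A tie between two nodes is a linear relation with at most $2\Delta$ terms. The next lemma shows that such a relation is trivial when no conjugate lies far outside the unit disc. It does not involve the degree of the number field, and this is why the number of nodes drops out.

**Lemma 4.3.** *Let $W\ge2$ be an integer. Let $y_1,\dots,y_k$ be distinct positive real algebraic integers whose conjugates have modulus at most $e^\eta$, where*
$$\eta\le\frac1{6W\ln(2W)}.$$
*If $c_1,\dots,c_k$ are integers with $\sum_s|c_s|\le W$ and $\sum_sc_sy_s=0$, then all $c_s$ vanish.*

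*Proof.* Suppose not, and discard the zero coefficients, so that $1\le k\le W$. Put $\Sigma(p)=\sum_sc_sy_s^p$. For a prime $p$, the multinomial theorem and Fermat's little theorem give
$$\Sigma(p)\equiv\Big(\sum_sc_sy_s\Big)^p=0\pmod p$$
in the ring of algebraic integers. Thus $\Sigma(p)/p$ is an algebraic integer.

If $2W<p\le4W\ln(2W)$, each conjugate of $\Sigma(p)/p$ has modulus at most
$$We^{p\eta}/p\le We^{2/3}/p<1.$$
Its norm is then a rational integer of modulus less than one, so $\Sigma(p)=0$.

The $m$th prime is at most $2m\ln m$ for $m\ge4$ (by [14] for $m\ge6$, and by inspection otherwise). So there are at least $2W$ primes up to $4W\ln(2W)$, and at most $W$ of them are at most $2W$. Hence $\Sigma$, as a function of a real variable, has at least $W\ge k$ zeros. But by Rolle's theorem and induction, a nontrivial combination of $k$ exponentials with distinct positive bases has at most $k-1$ real zeros. ∎

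Fix $\delta\in(0,1/2]$ such that $|\ln(m_\ell/m_\kappa)|\ge\delta$ whenever $m_\ell\ne m_\kappa$. The value $\delta=1/M$ is always allowed.

**Theorem 4.4.**

(i) *Let $L=1$, and let $\alpha$ be rational with*
$$\alpha\ge1+12\,\Delta\ln\Delta\,\ln(4\Delta).$$
*Then two nodes tie if and only if they are equivalent.*

(ii) *Let the multiplex satisfy* (V), *and let $\alpha,\beta$ be rational with*
$$\beta\ge24\,\Delta\ln(4\Delta)\ln M,\qquad \alpha\ge\frac{2\beta\ln\Delta}{\delta}.$$
*Then two nodes, or two layers, tie if and only if they are equivalent.*

*Proof.* Equivalent objects tie by Lemma 4.1. For the converse, let $\mathcal P$ be the partition of the nodes into level sets of $x$, and write $x_J$ for the value on $J\in\mathcal P$.

(i) If $x_i=x_{i'}$, then (2.3) gives
$$\sum_{J\in\mathcal P}\Big(\sum_{j\in J}(A_{ij}-A_{i'j})\Big)x_J=0.$$
The absolute values of the coefficients sum to at most $2\Delta$, and $\xi\le1/(12\Delta\ln(4\Delta))$. By Lemmas 4.2 and 4.3 with $W=2\Delta$, every coefficient vanishes. So $\mathcal P$ is equitable, and therefore refines the coarsest equitable partition.

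(ii) The hypotheses imply $\beta\ge99\ln M\ge68$ and $\alpha\ge180$. In particular the exponents are admissible, and
$$(\beta+2)\xi=\frac{(\beta+2)(\ln\Delta+\beta^{-1}\ln M)}{\alpha-1-2/\beta}\le\frac{(1.03\,\beta)(1.02\ln\Delta)}{0.99\,\alpha}<\delta.$$
Since $\delta<\ln M$, it follows that
$$\xi+\tau=\frac{\ln M+(\beta+2)\xi}{\beta}\le\frac{1}{12\Delta\ln(4\Delta)}. \tag{4.3}$$

By Lemma 4.1, $m_\ell\le t_\ell^\beta\le m_\ell e^{2\xi}$. Hence, for all $j$ and $\ell$,
$$0\le\beta\ln(x_jt_\ell)-\ln m_\ell\le(\beta+2)\xi<\delta.$$
So $x_jt_\ell=x_{j'}t_\kappa$ forces $m_\ell=m_\kappa$. By (V) the layers $\ell$ and $\kappa$ are then equivalent, which gives $t_\ell=t_\kappa$ and $x_j=x_{j'}$. Taking $j=j'$ proves the assertion for layers.

It also follows that the products $x_Jt_Q$ are pairwise distinct, where $J\in\mathcal P$ and $Q$ runs over the equivalence classes of layers. If $x_i=x_{i'}$, then
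$$\sum_{J,Q}\big(d_i(J,Q)-d_{i'}(J,Q)\big)\,x_Jt_Q=0.$$
By (4.3) and Lemmas 4.2 and 4.3, all the coefficients vanish. Moreover, $m_\ell(I,J)$ is constant on each $Q$ for $I,J\in\mathcal P$, because $I$ and $J$ are unions of equivalence classes. Thus $\mathcal P$ and the layer classes form an equitable pair, and tied nodes are equivalent. ∎

**Corollary 4.5.** *Under* (V), *a tie is permanent if and only if the tied objects are equivalent. In every multiplex, permanently tied nodes are equivalent in the aggregate graph, and permanently tied layers have equal volumes.*

*Proof.* The first claim follows from Lemma 4.1 and Theorem 4.4(ii).

For nodes in a general multiplex, fix $\alpha$ as in Theorem 4.4(i) and let $\beta\to\infty$. Then $\tau\to0$ and $\xi$ stays bounded. Every limit point of $x$ is therefore the positive solution of (2.3) for the aggregate graph, and Theorem 4.4(i) applies to it. For layers, fix $\beta$ and let $\alpha\to\infty$. Then $\xi\to0$, so $t_\ell^\beta\to m_\ell$. ∎

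### 4.3. Exponents with large denominators

For exponents near $(2.1,2)$ the conjugates of the scores are too large for Lemma 4.3. We use instead all the multiplicative relations among the scores. Condition (V) is not needed.

**Theorem 4.6.** *Let $(\alpha,\beta)=(p_1/q,p_2/q)\in\Omega$, with positive integers $p_1,p_2,q$, and let*
$$K\ge\max\{8,\ N,\ \ln p_1,\ \ln p_2,\ \alpha\xi,\ \tau,\ \beta\tau\}.$$
*Suppose that $(\alpha,\beta)$ is not a zero of any nonzero integer polynomial of total degree at most $N$ whose coefficients have modulus at most $K^{27N^5}$. Then every tie at $(\alpha,\beta)$ is permanent.*

*The same holds for the mono-layer system, with the terms involving $\beta$ and $p_2$ omitted and with polynomials in $\alpha$ alone.*

*Proof.* The argument is the same for both systems. Assume there is a tie. Put $\zeta=(z,\Phi(z))$, so that $\ln\zeta=(u,Eu)$. Lemma 4.2 and (4.2) give $h(\zeta_s)\le K$ for every $s$. Let $D=[\mathbb Q(z):\mathbb Q]$. The conjugates of $z$ are isolated solutions of (4.2), so Bézout's inequality gives $D\le(2e^K)^N$. Hence $\ln(3D)\le3K^2$.

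Let $r$ be the dimension of the $\mathbb Q$-span of $u_1,\dots,u_N$. If $r=0$, then $u=0$ solves (2.2) for all exponents and we are done. So let $1\le r\le N$. Since $E$ is rational, the lattice of relations
$$\Lambda=\{a\in\mathbb Z^{2N}:\zeta^a=1\}=\{a\in\mathbb Z^{2N}:a\cdot(u,Eu)=0\}$$
has rank $k=2N-r$.

Choose independent vectors $a_1,\dots,a_k\in\Lambda$ attaining the successive minima, in order of increasing length, and put $\Pi=\prod_s|a_s|$. Call $a_s$ *short* if
$$|a_s|\le U:=K^{26N^4},$$
and *long* otherwise. Let $a_1,\dots,a_\nu$ be the short vectors. The tie is a vector of length $\sqrt2$ in $\Lambda$, so it lies in their span. It suffices to show that the short relations hold for all exponents.

*Step 1: an upper bound for $\Pi$.* Minkowski's second theorem gives $\Pi\le k^{k/2}\operatorname{covol}\Lambda$. Let $\pi$ be the orthogonal projection onto $\Lambda^\perp$. As $\Lambda$ is the intersection of $\mathbb Z^{2N}$ with a subspace, $\pi(\mathbb Z^{2N})$ is a lattice of rank $r$ and covolume $1/\operatorname{covol}\Lambda$. By Minkowski's theorem again, there are $b_1,\dots,b_r\in\mathbb Z^{2N}$ with independent projections and
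$$\prod_s|\pi b_s|\le r^{r/2}k^{k/2}/\Pi\le K^{2N}/\Pi.$$

The numbers $g_s=\zeta^{b_s}\in\mathbb Q(z)$ are multiplicatively independent. Choose a positive integer $m$ such that $m\pi b_s$ is integral. Then $m(b_s-\pi b_s)\in\Lambda$, so $g_s^m=\zeta^{m\pi b_s}$ and
$$h(g_s)\le K|\pi b_s|_1\le K^2|\pi b_s|.$$
Thus $\prod_sh(g_s)\le K^{4N}/\Pi$. Since $1050\,r^5\ln(3D)\le3150K^7\le K^{11}$, Theorem 2.1 yields
$$\Pi\le D\,K^{4N+11N^2(N+1)^2}. \tag{4.4}$$

*Step 2: every long relation lowers the dimension.* Write $a_s=a_s^+-a_s^-$ for the splitting into positive and negative parts, and define
$$F_s(Z)=(Z,\Phi(Z))^{a_s^+}-(Z,\Phi(Z))^{a_s^-}.$$
This is an integer polynomial of degree at most $2|a_s|_1\le\sqrt{8N}\,|a_s|\le K|a_s|$. For complex $v$ near $u$,
$$F_s(e^v)=0\iff a_s\cdot(v,\Psi(v))=0. \tag{4.5}$$

Set $Y_0=\mathbb C^N$. For $s=1,\dots,k$, let $Y_s$ be a $\mathbb Q$-irreducible component of $Y_{s-1}\cap\{F_s=0\}$ that contains $z$. Each $Y_s$ has pure dimension. Either $Y_s=Y_{s-1}$, or the dimension drops by exactly one and Bézout's inequality gives $\deg Y_s\le K|a_s|\deg Y_{s-1}$.

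The span of the $a_s$ contains the rows of $(E\mid -I)$. By (4.5), every point $e^v\in Y_k$ near $z$ satisfies $Ev=\Psi(v)$. Hence $z$ is isolated in $Y_k$. So $Y_k$ is the set of the $D$ conjugates of $z$, and the dimension drops exactly $N$ times.

Suppose it does not drop at some long vector. Since all $|a_s|\ge1$, we get $D<K^N\Pi/U$. With (4.4) and $N\ge2$, this gives
$$U<K^{5N+11N^2(N+1)^2}\le K^{26N^4},$$
a contradiction. Therefore
$$\dim Y_\nu=k-\nu. \tag{4.6}$$

*Step 3: the short relations hold on a linear space.* Write $a_1,\dots,a_\nu$ as the rows of a matrix $(R\mid S)$, with blocks of size $\nu\times N$. The rational matrix $R+SE$ annihilates $u$. The rational vectors orthogonal to $u$ form a space of dimension $N-r$, so
$$\varrho:=\operatorname{rank}(R+SE)\le N-r.$$

Let $E'$ be the matrix $E$ with variable exponents. Each minor of $R+SE'$ is an integer polynomial of degree at most $N$ in these exponents. Each row of $(R\mid S)$ has $1$-norm at most $KU$, so the coefficients of the minor have modulus at most $(KU)^N\le K^{27N^5}$. By hypothesis, a minor that vanishes at $E$ vanishes identically. Hence $\operatorname{rank}(R+SE')\le\varrho$ for all $E'$, with equality near $E$. Taking $E'=\lambda I$, dividing by $\lambda$ and letting $\lambda\to\infty$ gives $\operatorname{rank}S\le\varrho$.

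Consider the linear space $\mathcal L=\{v\in\mathbb C^N:Rv\in\operatorname{im}S\}$. Since $(R\mid S)$ has rank $\nu$,
$$\dim\mathcal L=N-\nu+\operatorname{rank}S\le N-\nu+\varrho\le k-\nu. \tag{4.7}$$
By (4.5), the points $v$ near $u$ with $e^v\in Y_\nu$ satisfy $Rv+S\Psi(v)=0$, and so lie in $\mathcal L$. By (4.6), they form an analytic set of pure dimension $k-\nu$. Equality must therefore hold throughout (4.7), and this analytic set contains a neighbourhood of $u$ in $\mathcal L$. We have shown that $\varrho=N-r$ and that
$$Rv+S\Psi(v)=0\quad\text{for all }v\in\mathcal L\text{ near }u. \tag{4.8}$$

*Step 4: moving the exponents.* We now work over $\mathbb R$. For $E'$ near $E$, the kernel of $R+SE'$ has constant dimension $r$. Choose an $N\times r$ basis matrix $B(E')$ for it, depending smoothly on $E'$. Let $H=\ker(R\mid S)$. By (4.8), the formula
$$(v,c)\longmapsto\big(v,\Psi(v)\big)-\big(B(E')c,\ E'B(E')c\big)$$
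defines, for $v$ near $u$, a map from $\mathcal L\times\mathbb R^r$ to $H$. Both spaces have dimension $2N-\nu$.

For $E'=E$ this map has a zero with $v=u$. If $(\dot v,\dot c)$ is in the kernel of its derivative there, then $\dot v=B(E)\dot c$ and $\Psi'(u)\dot v=E\dot v$. By Lemma 4.1, $\dot v=0$, and then $\dot c=0$. The implicit function theorem now provides a zero for every $E'$ near $E$.

At such a zero, $\Psi(v)=E'v$, so $v$ is the solution of (2.2) for $E'$. By (4.8) it satisfies all the short relations. These relations thus hold on an open set of exponents and, by analyticity, for all admissible exponents. ∎

**Corollary 4.7.**

(i) *Fix a rational pair $(\alpha_0,\beta_0)\in\Omega$, for example $(2.1,2)$. There is a computable constant $c=c(\alpha_0,\beta_0)$ such that, for every multiplex and every integer $s\ge cN^5\ln(N\ln(\Delta M))$, all ties at*
$$\alpha=\alpha_0+10^{-s},\qquad \beta=\beta_0+10^{-(N+1)s}$$
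*are permanent. Under* (V), *two nodes or layers then tie if and only if they are equivalent.*

(ii) *There is a computable absolute constant $c$ with the following property. If two inequivalent nodes of a simple graph on $n$ nodes tie at $\alpha=p/q\ge1+1/n$, written in lowest terms, then $\ln p\le c\,n^5\ln n$.*

*Proof.* (i) Below, $c_1$ and $c_2$ depend only on $(\alpha_0,\beta_0)$. We may take $K=c_1Ns\ln(\Delta M)$ in Theorem 4.6. Let $P$ be a polynomial of the kind described there, and let $q_0$ be a common denominator of $\alpha_0$ and $\beta_0$. Then
$$q_0^N\,P(\alpha_0+\varepsilon,\ \beta_0+\varepsilon^{N+1})$$
is an integer polynomial in $\varepsilon$. It is nonzero because $\deg P\le N$, and its coefficients have modulus at most $c_2^NK^{27N^5}$.

If it vanished at $10^{-s}$, its leading coefficient would be divisible by $10^s$. This is impossible for $s$ in the stated range once $c$ is large. Theorem 4.6 and Corollary 4.5 now apply.

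(ii) We may take $\Delta=n$, so $\alpha\xi\le(n+1)\ln n\le n^2$. Put $K=\max\{8,n^2,\ln p\}$. The tie is accidental by Theorem 4.4(i). By Theorem 4.6, $p/q$ is a root of a nonzero integer polynomial with coefficients of modulus at most $K^{27n^5}$. The numerator $p$ divides the lowest nonzero coefficient. Hence $\ln p\le27n^5\ln K$, which gives the claim. ∎

**Remark 4.8.** At rational exponents, $z$ is the unique positive solution of (4.2), so its ties can be found by exact algebraic computation. By Corollary 4.7(i), one such computation determines all permanent ties of any multiplex, with or without (V).

### Two explanatory examples

The first example compares $C_f$ with linear indices. Take the connected graph on $\{1,\dots,11\}$ in which

- node $1$ is joined to $2,3,4,5$;
- node $6$ is joined to $2,3$, and node $7$ to $4,5$;
- each of $8,9$ is joined to $10,11$;
- the remaining edges are $\{3,5\}$, $\{2,8\}$, $\{4,9\}$ and $\{10,11\}$.

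Its degree vector $d=A\mathbf 1$ satisfies $Ad=3d$. So the Bonacich index is proportional to $d$, and every index of the form $\sum_kc_kA^k\mathbf 1$, including Katz's, is a combination of $\mathbf 1$ and $d$. All of them tie the eight nodes of degree three. Colour refinement splits these nodes into $\{2,4\}$, $\{3,5\}$, $\{8,9\}$ and $\{10,11\}$. By Theorem 4.4(i), so does $C_f$ for every rational $\alpha\ge186$.

The second example shows that (V) cannot simply be omitted. Take two layers on disjoint sets of nodes. The first consists of $K_{1,4}$ and a separate edge, the second of $K_{2,2}$ and a separate edge. On a component $K_{a,b}$ of a layer with score $t$, the first equation in (2.1) gives $x_ix_j=(ab\,t^2)^{1/(\alpha-1)}$ along every edge. Both layer scores therefore solve
$$t^\beta=\big(8\cdot4^{1/(\alpha-1)}+2\big)\,t^{2/(\alpha-1)},$$
which has one positive root. So the layers tie permanently, and so do the four ends of the separate edges. Colour refinement distinguishes the two layers, and hence also the ends of the two edges.

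## 5. Accidental ties

We now show that the exponents have to be restricted, both in size and in arithmetic nature. All computations in this section are exact.

### A fixed rational exponent

Take a triangle on one layer, and twelve disjoint edges on a second layer with different nodes. For a $d$-regular layer on $k$ nodes of its own, (2.1) gives
$$x_i^{\,\beta(\alpha-1)-2}=k\,d^{\,\beta+1}.$$
For $\beta=2$ the right-hand side equals $24$ on both layers. Thus at the exponents $(2.1,2)$ of [15] all 27 nodes tie, although their degrees differ and (V) holds.

Connected mono-layer examples exist for every rational $\alpha$.

**Proposition 5.1.** *Let $\alpha=p/q>1$, with positive integers $p,q$. There is a connected simple graph of maximum degree $2^p(2^q+1)$ in which two nodes of different degrees tie.*

*Proof.* Let $k=2^q+1$ and $c=k^{1/(\alpha-1)}$. Take $2^p$ copies of the star $K_{1,k}$ and join a new hub to all their leaves. Give the value $c$ to every star node and $2^qc$ to the hub.

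The sum over the neighbours is $kc=c^\alpha$ at a centre, $c+2^qc=c^\alpha$ at a former leaf, and $2^pkc=(2^qc)^\alpha$ at the hub. So this vector solves (2.3). The centres have degree $k\ge3$ and tie with the former leaves, which have degree two. ∎

Taking $q=1$ shows that any threshold in Theorem 4.4(i) must be at least $\log_2\Delta-O(1)$.

### Complete binary trees

For $\Delta=3$ the threshold in Theorem 4.4(i) is below $100$. Irrational exponents behave differently.

**Theorem 5.2.** *The exponents at which two inequivalent nodes of some complete binary tree tie are dense in $(1,\infty)$. All such exponents in $[100,\infty)$ are irrational.*

*Proof.* The second claim is Theorem 4.4(i). For the first, we begin with an estimate for any finite tree of maximum degree at most three. The symbol $\asymp$ denotes equality up to positive factors bounded above and below in terms of $\alpha$ only.

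Let $c=3^{1/(\alpha-1)}$ and $y=x/c$. Then $1/c\le y_i\le1$ and $y_i^\alpha=\frac13\sum_{j\sim i}y_j$. Let $\partial$ be the set of nodes of degree less than three. Let $\rho\in(0,1/2)$ be the smaller root of $2\rho^2-3\alpha\rho+1=0$, and define
$$\varphi_i=\sum_{s\in\partial}\rho^{\operatorname{dist}(i,s)}.$$
We claim that
$$1-y_i\asymp\varphi_i. \tag{5.1}$$

Put $g=1-y$ and $w=-\ln y$, and let a bar denote the average over the neighbours. For $i\notin\partial$,
$$\alpha\varphi_i=\bar\varphi_i,\qquad \alpha g_i\ge\bar g_i,\qquad \alpha w_i\le\bar w_i.$$
The equality holds because, for each $s\in\partial$, one neighbour of $i$ is closer to $s$ and two are farther. The two inequalities are those of Bernoulli and Jensen. For $i\in\partial$,
$$1\le\varphi_i\le1+\frac{3\rho}{1-2\rho},\qquad g_i\ge1-(2/3)^{1/\alpha},\qquad w_i\le\ln c.$$

A function $\psi$ with $\psi\le0$ on $\partial$ and $\alpha\psi\le\bar\psi$ elsewhere cannot have a positive maximum, since $\alpha>1$. Apply this to $c'\varphi-g$, for a small constant $c'=c'(\alpha)>0$, and to $w-(\ln c)\varphi$. We obtain
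$$c'\varphi\le g\le w\le(\ln c)\,\varphi,$$
which proves (5.1).

In the complete binary tree of depth $H$, the set $\partial$ consists of the root and the leaves. Let $i$ have depth $k$. Grouping the leaves by their lowest common ancestor with $i$ gives
$$\varphi_i=\rho^k+(2\rho)^{H-k}\Big(1+\tfrac12\sum_{j=1}^k(2\rho^2)^j\Big)\asymp\rho^k+(2\rho)^{H-k}.$$

Write $2\rho=\rho^{\theta}$. As $\rho$ strictly decreases with $\alpha$, the exponent $\theta=\theta(\alpha)\in(0,1)$ strictly increases. Given $1<\alpha_1<\alpha_2$, choose positive integers $a<b$ with $\theta(\alpha_1)<a/b<\theta(\alpha_2)$. Take $H=2bm$, a node $i$ of depth $am$ and a node $i'$ of depth $bm$. Then
$$\frac{1-y_i}{1-y_{i'}}\asymp\rho^{(a-b\theta)m}+(2\rho)^{(b-a)m}.$$
As $m\to\infty$, this ratio tends to $0$ at $\alpha_1$ and to $\infty$ at $\alpha_2$. For large $m$, continuity gives a tie between $i$ and $i'$ at some exponent in $(\alpha_1,\alpha_2)$.

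The root is the only node of degree two, so equivalent nodes lie at the same distance from it. Hence $i$ and $i'$ are inequivalent. ∎

## 6. Conclusions and future work

The nonlinearity that makes the $f$-eigenvector centrality well defined also lets it separate nodes that the Bonacich and Katz indices cannot. Under (V), it reaches the limit set by colour refinement at explicit rational exponents. For arbitrary multiplexes, explicit rational exponents leave only the permanent ties. These statements concern exact values, and distinct scores may still agree to machine precision.

Three questions remain open.

1. The best threshold in Theorem 4.4(i) lies between the orders $\ln\Delta$ and $\Delta\ln^2\Delta$. We have not determined it.
2. When (V) fails, the permanent ties are computable and satisfy Corollary 4.5, but we have no purely combinatorial description of them.
3. We do not know whether an unweighted graph can have an accidental tie at an irrational algebraic exponent.
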